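# Altruistic oscillations of agents with scale-free memory. Locking and the exact threshold of log-periodic rock-paper-scissors dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lubashevsky–Kanemoto model of reinforcement learning with scale-free memory is studied for rock-paper-scissors interaction, with memory exponent $0<\gamma<1$, tie reward $0<\epsilon<1$ and unlimited memory capacity. In its "altruistic" mode, known from simulation, independent agents share one action for ever longer epochs. This mode was thought to require an unstable Nash equilibrium. Here it is constructed rigorously on every finite strongly connected network. When transient perturbations of the rewards are allowed, synchronous oscillations whose epochs grow by an asymptotically constant factor $\lambda>1$ are proved to exist if and only if $\epsilon>\epsilon_*(\gamma)$. The threshold is given by a ratio of a Dirichlet $L$-function and the Riemann zeta function. The factor $\lambda$ is unique, and the oscillations attract an open set of data. Without perturbations, large and nearly equal initial preferences for one action are shown to produce growing synchronous oscillations in an explicit parameter region and, as $\gamma\to1$, down to $(1+o(1))\epsilon_*$. In particular, for two and three agents the altruistic mode coexists with a linearly stable equilibrium.

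## 1 Introduction

Agents that learn independently need not approach a Nash equilibrium, and the cycles they follow instead can pay better than the equilibrium does [1–3]. A striking example was found by Lubashevsky and Kanemoto [4]. Their agents play rock-paper-scissors with a reward $\epsilon$ for a tie and weight past rewards by the kernel $(t-t')^{\gamma-1}$. In one of the simulated regimes, called mode B, the agents take the same action and abandon it together, and each epoch of agreement outlasts the preceding one. For $\epsilon<1$ any of them would gain by defecting, so the regime was interpreted as self-organized altruism.

For two and three agents the equilibrium loses linear stability at [4]
$$\epsilon_c(\gamma)=\sqrt3\cot\frac{\pi\gamma}2 .$$
On numerical grounds mode B was classified as supercritical, that is, as confined to $\epsilon>\epsilon_c$. A developed oscillation of this kind, however, stays far from the equilibrium. We therefore ask what holds the agents together there, and whether the equilibrium has to be unstable at all.

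The agents turn out to be held together by the singularity of the memory kernel. At each change of action a small relative mismatch $\sigma$ creates a new one of order $\sigma^{1/\gamma}$ only, up to a term that vanishes at large amplitude. The growth of the epochs has a threshold of its own,
$$\epsilon_*(\gamma)=\epsilon_c(\gamma)\,\frac{L(1+\gamma,\chi)}{(1-3^{-1-\gamma})\,\zeta(1+\gamma)}<\epsilon_c(\gamma),\tag{1}$$
where $\chi$ is the nontrivial character modulo 3.

Two kinds of disturbance are distinguished in [4]: nonzero initial values and transient perturbations of the rewards. Theorem 1 shows that, when both are allowed, (1) is the exact threshold for synchronous oscillations with an asymptotically constant growth factor. Theorem 2 gives sufficient conditions when only initial values are used. They also reach below $\epsilon_c$, and they agree with (1) to leading order as $\gamma\to1$.

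#### Growing cycles and memory in cyclic games

At $\gamma=1$ the model reduces to coupled replicator equations [2]. Geometric growth of residence times is classical for such equations and for fictitious play [1,5,6]. Biggar and Papadimitriou [7] have recently given a spectral test for the stability of cycles under replicator and best-response dynamics in general games. We borrow from [6,7] the idea of comparing smooth learning with best responses at large amplitude. Those works use finite-dimensional return maps, whereas for $\gamma<1$ every past switch affects the next one.

Memory in rock-paper-scissors has also been modeled by finite samples, which cause a Hopf bifurcation to bounded cycles [8], and by non-exponential waiting times [9]. Finding an oscillation from its switching condition is Tsypkin's method in relay control [10], which has been used for periodic oscillations of fractional plants [11]. The way in which one agent drags the others across a switch resembles fast threshold modulation of relaxation oscillators [12]. We know of no earlier proof that mode B exists, and of no calculation of its threshold or growth law.

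## 2 Agent memory and collective switching

### 2.1 Governing equation

Throughout, $0<\gamma<1$ and $0<\epsilon<1$. There are $N\ge2$ agents, coupled by an irreducible matrix $J_{ab}\ge0$ with unit row sums. Actions are numbered modulo 3 so that $j+1$ beats $j$. With $e_j$ the unit vectors of $\mathbb R^3$, the payoff matrix $\rho$ of [4] is given by
$$\rho e_j=e_{j+1}-e_{j-1}+\epsilon e_j-\tfrac\epsilon3(1,1,1).$$
Agent $a$ holds action values $q_a\in\mathbb R^3$ with zero sum. It chooses actions with probabilities $P_a=P(q_a)$, where $P_j(q)=e^{q_j}/\sum_ie^{q_i}$. The values obey
$$q_a=q_a(0)+K*r_a,\qquad r_a=\sum_bJ_{ab}\,\rho P_b+\xi_a,\qquad K(t)=\gamma t^{\gamma-1},\tag{2}$$
where $*$ denotes convolution over $[0,t]$. For $\xi_a=0$ and equal coupling of all pairs, (2) is the Caputo equation simulated in [4], up to the unit of time.

The *transient perturbation* $\xi_a$ is measurable, has zero sum, and vanishes after a finite time. We use the maximum norm and require $|\xi_a|\le4$. Since $P$ is Lipschitz, (2) has a unique global solution, which depends continuously on the data over bounded intervals [13]. Since $K$ decreases,
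$$|K*v(t)|\le\|v\|_\infty^{1-\gamma}\Big(\int_0^t|v|\Big)^{\gamma}.\tag{3}$$

We call a solution *locked* if there are increasing times $t_n$ with
$$1<\liminf t_{n+1}/t_n\le\limsup t_{n+1}/t_n<\infty$$
such that the function $w$ equal to $e_n$ on $[t_n,t_{n+1})$ satisfies $\int^t|P_a-w|=o(t)$ for every agent. A locked solution is *log-periodic* with factor $\lambda$ if $t_{n+1}/t_n\to\lambda$. It is *tightly locked* if
$$\int^t|P_a-w|=O(t^{1-\gamma}\ln t),\qquad |q_a(t)|\asymp t^\gamma\qquad(t\to\infty).\tag{4}$$
In a locked solution each agent earns $2\epsilon/3$ on average, against zero at the equilibrium. For all but a vanishing fraction of the time it forgoes a further $1-\epsilon$.

### 2.2 Schedules

A *schedule* is either a finite sequence $0=t_0<\dots<t_n$ or an increasing sequence $(t_k)_{k\le n}$ with $t_k\to0$ as $k\to-\infty$. Its epochs have lengths $\ell_k=t_{k+1}-t_k$. Put $w=e_k$ on $[t_k,t_{k+1})$ and $w=e_n$ for all $t\ge t_n$. Given a common initial vector $q^0$, let
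$$\hat q=q^0+K*\rho w .$$
These would be the action values if every agent followed the schedule exactly.

Write $g_j(v)=v_{j+1}-v_j$. Then
$$g_j(\rho e_j)=1-\epsilon,\qquad g_j(\rho e_{j-1})=-2,\qquad g_j(\rho e_{j-2})=1+\epsilon.\tag{5}$$
For $t\ge t_n$ define
$$G_n(t)=g_n(\hat q(t)),\qquad B_n(t)=g_{n-1}(\hat q(t)),\qquad R_n=B_n(t_n).$$
Thus $G_n$ compares the next action with the current one, and $B_n$ compares the current action with the previous one. We have $R_{n+1}=G_n(t_{n+1})$, which vanishes when the switch occurs exactly at a tie.

Let $m_i(t)$ be the integral of $|K'(t-t')|$ over those $t'\in(0,t_n)$ at which $w(t')=e_{n-i}$. Differentiating $K*\rho w=t^\gamma\rho e_n+K*\rho(w-e_n)$ and using (5), we get for $t>t_n$
$$\begin{aligned}G_n'&=(1-\epsilon)K(t)+(3-\epsilon)m_1-2\epsilon m_2,\\ B_n'&=(1+\epsilon)K(t)+2\epsilon m_1+(3+\epsilon)m_2.\end{aligned}\tag{6}$$

Call the schedule *regular* if $(3-\epsilon)\ell_k\ge2\epsilon\ell_{k-1}$ for all consecutive completed epochs. Each epoch counted in $m_2$ is followed by one counted in $m_1$, on which $|K'(t-t')|$ is larger. Regularity therefore gives $(3-\epsilon)m_1\ge2\epsilon m_2$. Also $K(t)+m_1+m_2\le K(t-t_n)$. Hence
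$$(1-\epsilon)K(t)\le G_n'(t)\le3K(t-t_n),\qquad B_n'(t)\ge K(t).\tag{7}$$
In particular $G_n$ increases to infinity. Its zero, when there is one, is the *predicted switching time* $\tau_n$.

A regular schedule is *$M$-admissible* if $\tau_n$ exists, $\tau_n\ge3$, and
$$(1+1/M)\,t_n\le\tau_n\le Mt_n .$$
For the schedule consisting of $t_0=0$ alone, the displayed condition is replaced by $R_0\ge\tau_0^\gamma/M$.

### 2.3 Locking mechanism

Fix $M$ and put $t_n^+=(1+c)t_n$, where the small constant $c=c(M,\gamma)>0$ is chosen in Appendix A. We measure the distance between a solution of (2) and a schedule by
$$D=\max_a|q_a(0)-q^0|,\qquad E_n=\max_a\int_0^{t_n^+}|r_a-\rho w|,\qquad\sigma_n=\frac{D+\ln\tau_n}{\tau_n^\gamma}+\frac{E_n}{\tau_n}.$$

**Lemma 1 (one switch).** *There are $\sigma_*,C>0$, depending only on $M,\gamma,\epsilon,J$, with the following property. Suppose that the schedule up to $t_n$ is $M$-admissible, that the perturbations vanish after $t_n^+$, and that $\sigma_n\le\sigma_*$ and $R_n\ge-\sigma_*\tau_n^\gamma$. Then the schedule can be extended by a time $t_{n+1}$ such that*
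$$|t_{n+1}/\tau_n-1|+|R_{n+1}|\,\tau_n^{-\gamma}\le C\sigma_n,\tag{8}$$
$$\int_{t_n^+}^{t_{n+1}^+}|P_a-w|\le C\big(\sigma_n^{1/\gamma}\tau_n+\tau_n^{1-\gamma}\ln\tau_n\big),\tag{9}$$
*and $|q_a|\ge\tau_n^\gamma/C$ on $[t_n^+,t_{n+1}^+]$, for every agent.*

The exponent in (9) has a simple origin. A time $\Delta$ after one agent has switched, the incentive of its neighbors to follow has grown by an amount of order $\epsilon\Delta^\gamma$. A deficit $\sigma\tau^\gamma$ is therefore made up in a time of order $\sigma^{1/\gamma}\tau$. Because $1/\gamma>1$, the estimate can be iterated.

**Lemma 2 (iteration).** *Let $\eta>0$. Suppose that Lemma 1 applies at $n=n_0$ and that $\sigma_{n_0}$ is small enough in terms of $\eta,M,\gamma,\epsilon,J$. Then it applies at each later step for as long as the extended schedule remains $M$-admissible. The left sides of (8), summed over the steps made, total at most $\eta$. If admissibility never fails, the solution is tightly locked.*

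Both lemmas are proved in Appendix A. They reduce the dynamics of the network to that of one sequence of switching times.

The restriction $\gamma<1$ matters. Take $\gamma=1$, $\epsilon=1/4$ and two best-responding agents, and let $(y,y')$ be the small differences between their values of $(g_n,g_{n+1})$. By (5), one switch maps this pair to $(y'-2.2y,\;1.6y-y')$. The map has the eigenvalue $-3$, while the epochs grow only by the factor $(1+\epsilon)/(1-\epsilon)=5/3$. So in that case the relative mismatch increases.

## 3 The altruistic mode

### 3.1 Geometric schedules

Let $\alpha_m$ be the 3-periodic sequence with $(\alpha_1,\alpha_2,\alpha_3)=(3-\epsilon,\,-3-\epsilon,\,2\epsilon)$. Put $W(y)=1+y+y^2$ and
$$\mathcal A(y)=\sum_{m\ge1}\alpha_my^m=\frac{y(\alpha_1-\alpha_3y)}{W(y)},\qquad f(y)=1-\epsilon-\mathcal A(y)=\frac{(1-y)\,[1-\epsilon-(1+\epsilon)y]}{W(y)}.$$
We also need the function
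$$\varphi(y)=1-(1-y)^\gamma=\sum_{k\ge1}\varphi_ky^k.$$
Its coefficients are positive and satisfy $(k+1)\varphi_{k+1}=(k-\gamma)\varphi_k$ and $\varphi_k\sim\gamma k^{-1-\gamma}/\Gamma(1-\gamma)$.

Take $q^0=0$ and an infinite schedule. Integrating (5) against the kernel and summing by parts gives
$$G_n(t)=t^\gamma\Big[1-\epsilon-\sum_{m\ge1}\alpha_m\,\varphi(t_{n+1-m}/t)\Big].\tag{10}$$
For the geometric schedule $t_k=\lambda^k$ with $s=1/\lambda\in(0,1)$, this yields $R_k=F(s)\,t_k^\gamma$, where
$$F(s)=1-\epsilon-\sum_{m\ge1}\alpha_m\varphi(s^m)=\sum_{k\ge1}\varphi_k\,f(s^k).\tag{11}$$
So all switches of this schedule occur at ties exactly when $F(s)=0$.

### 3.2 Linear stability analysis

Let $F(s)=0$ and put $d_k=\ln(t_k/\lambda t_{k-1})$ for a nearby schedule. Then $t_{k-m}/t_k=s^m\exp(-d_k-\dots-d_{k-m+1})$. If $\sum|d_k|$ is small, Taylor's formula applied to (10) gives
$$R_kt_k^{-\gamma}=\sum_{j\ge0}h_jd_{k-j}+O\Big(\sum_{j\ge0}s^{j/2}d_{k-j}^2\Big),\qquad h_j=\sum_{m>j}\alpha_ms^m\varphi'(s^m).\tag{12}$$
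Indeed, the remainder of the $m$th term is $O\big(ms^m\sum_{j<m}d_{k-j}^2\big)$. Stability is governed by the function $H(x)=\sum h_jx^j$, which is analytic for $|x|<\lambda$.

**Lemma 3.** *If $F(s)=0$, then $H$ has no zeros in $|x|<\lambda$ and is positive on $[0,\lambda)$.*

*Proof.* Expanding $\varphi'$ in its power series, we find
$$(1-x)H(x)=\sum_{k\ge1}k\varphi_k\big[\mathcal A(s^k)-\mathcal A(s^kx)\big].\tag{13}$$
In the $k$th term write $y=s^k$ and $z=yx$, so that $|z|<1$. We treat two sectors separately.

*First*, let $|\arg x|\ge2\pi/3$. Then $2\operatorname{Re}z+|z|^2\le0$, so
$$\operatorname{Im}\mathcal A(z)=\operatorname{Im}z\;\frac{\alpha_1(1-|z|^2)-\alpha_3(2\operatorname{Re}z+|z|^2)}{|W(z)|^2}$$
has the sign of $\operatorname{Im}x$. Hence (13) is nonzero for nonreal $x$. For $x<0$ every term is positive, because $\mathcal A(z)<0<\mathcal A(y)$.

*Second*, let $|\arg x|\le2\pi/3$, so that $1+2\operatorname{Re}z>0$. Dividing (13) by $1-x$ gives
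$$H(x)=\sum_{k\ge1}\frac{k\varphi_k\,y}{W(y)}\cdot\frac{\mu_0-\mu_1z}{W(z)},\qquad\mu_0=\alpha_1-\alpha_3y>0,\quad\mu_1=\alpha_3+(\alpha_1+\alpha_3)y>0.$$
Here
$$\operatorname{Im}\frac{\mu_0-\mu_1z}{W(z)}=-\operatorname{Im}z\;\frac{\mu_0(1+2\operatorname{Re}z)+\mu_1(1-|z|^2)}{|W(z)|^2}.$$
This excludes nonreal zeros. Letting $\operatorname{Im}z\to0$, we also see that $H$ strictly decreases on $[0,\lambda)$.

It remains to show that $H(x)\to0$ as $x\uparrow\lambda$, which reflects invariance under shifts of time. The right side of (13) is continuous at $x=\lambda$. Since $f(1)=0$, its value there is
$$\sum_{k\ge1}k\varphi_k\big[f(s^{k-1})-f(s^k)\big]=\sum_{k\ge1}\big[(k+1)\varphi_{k+1}-k\varphi_k\big]f(s^k)=-\gamma F(s)=0.\qquad\square$$

### 3.3 Exact threshold

**Theorem 1.** *Let $0<\gamma,\epsilon<1$, let $J$ be as in Sec. 2.1, and define $\epsilon_*$ by (1).*

*(i) The function $F$ has a zero in $(0,1)$ if and only if $\epsilon>\epsilon_*(\gamma)$. The zero is unique. Moreover, $0<\epsilon_*<\min(1,\epsilon_c)$.*

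*(ii) If a solution of (2), with any initial values and any transient perturbation, is log-periodic with factor $\lambda$, then $F(1/\lambda)=0$. In particular $\epsilon>\epsilon_*$.*

*(iii) Let $\epsilon>\epsilon_*$ and $F(1/\lambda)=0$. For any initial values there are a time $t_*$ and a perturbation supported in $[0,t_*]$ for which the solution is tightly locked and $t_n/\lambda^n$ has a finite positive limit. The same holds for all nearby initial values and all uniformly nearby perturbations supported in $[0,t_*]$.*

*Proof.* (i) We have $F(0)=1-\epsilon>0$. At any zero, $-sF'(s)=H(1)>0$ by Lemma 3. So there is at most one zero, and $F<0$ to the right of it.

To find the sign of $F$ near 1, note that $\alpha_m=3\chi(m)+\epsilon(3\cdot\mathbf 1_{3\mid m}-1)$. Thus
$$Z(p):=\sum_m\alpha_mm^{-p}=3L(p,\chi)+\epsilon\,(3^{1-p}-1)\,\zeta(p).$$
The Mellin transform of $\mathcal A(e^{-u})$ is $\Gamma(p)Z(p)$. Its continuation to $-1<p<0$ is the transform of $\mathcal A(e^{-u})-\mathcal A(1)=-f(e^{-u})$. Since $|f(e^{-u})|\le C\min(u,1)$, dominated convergence in (11) gives
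$$\lim_{\theta\downarrow0}\theta^{-\gamma}F(e^{-\theta})=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty\frac{f(e^{-u})}{u^{1+\gamma}}\,du=Z(-\gamma).\tag{14}$$
With $\Lambda=2(2\pi)^{-1-\gamma}\Gamma(1+\gamma)$, the functional equations [14] read
$$\zeta(-\gamma)=-\Lambda\sin\tfrac{\pi\gamma}2\,\zeta(1+\gamma),\qquad L(-\gamma,\chi)=3^{\gamma+1/2}\Lambda\cos\tfrac{\pi\gamma}2\,L(1+\gamma,\chi).$$
Therefore
$$Z(-\gamma)=(3^{1+\gamma}-1)\,|\zeta(-\gamma)|\,(\epsilon_*-\epsilon).\tag{15}$$
A zero thus exists for $\epsilon>\epsilon_*$, and none exists for $\epsilon<\epsilon_*$. A zero at $\epsilon=\epsilon_*$ would be simple and would persist for slightly smaller $\epsilon$, so there is none.

The integrand in (14) is positive at $\epsilon=0$ and negative at $\epsilon=1$, whence $0<\epsilon_*<1$. Finally, the fraction in (1) is $\sum\chi(m)m^{-1-\gamma}\big/\sum|\chi(m)|m^{-1-\gamma}<1$.

(ii) Let $n\to\infty$ through multiples of 3. The functions $P_a(t_nt)$ converge in $L^1_{\rm loc}[0,\infty)$ to the function $w$ equal to $e_k$ on $[\lambda^k,\lambda^{k+1})$, $k\in\mathbb Z$. By (2) and (3), $t_n^{-\gamma}q_a(t_nt)$ converges locally uniformly to $\hat q=K*\rho w$.

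An action whose probability tends to one cannot have a strictly smaller limiting value than another action. So $g_0(\hat q)\le0$ on $(1,\lambda)$ and $g_0(\hat q)\ge0$ on $(\lambda,\lambda^2)$. By continuity, $0=g_0(\hat q(\lambda))=\lambda^\gamma F(1/\lambda)$.

(iii) Fix $M$ with $1+1/M<\lambda<M$. Take $q^0=0$ and $t_k=\lambda^k$ for $k\le n_0$, with $n_0$ large. This schedule is admissible and has $R_k=0$. Put $t_*=t_{n_0}^+$ and
$$\xi_a=\rho w-\sum_bJ_{ab}\,\rho P\big(q_b(0)+\hat q\big)\quad\text{on }[0,t_*].$$
Then $|\xi_a|<3$, and $q_a=q_a(0)+\hat q$ solves (2) on this interval. Hence $E_{n_0}=0$, and $\sigma_{n_0}$ is arbitrarily small for large $n_0$. By continuous dependence it remains small for nearby data.

Extend the schedule by Lemma 2 and set $S_n=\sum_{k\le n}|d_k|$, so that $S_{n_0}=0$. While $S_n$ is small, the epoch lengths increase and the schedule is regular. Since $h_0=H(0)>0$, expansion (12) shows that $G_n$ changes sign at a point $\tau_n$ with $|\ln(\tau_n/\lambda t_n)|\le CS_n$. The schedule is therefore admissible, the next step can be made, and
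$$S_{n+1}\le C_1(S_n+\eta).$$

By Lemma 3, $1/H$ is analytic in a disc of radius $\lambda>1$, so its Taylor coefficients are absolutely summable. Convolving (12) with them and summing over $k\le n+1$ gives
$$S_{n+1}\le C_2(\eta+S_{n+1}^2).$$
For small $\eta$, the two inequalities show that $S_n\le2C_2\eta$ implies $S_{n+1}\le2C_2\eta$. Admissibility thus never fails, and the solution is tightly locked. Since $\sum|d_k|<\infty$, the ratio $t_n/\lambda^n$ has a finite positive limit. $\square$

### 3.4 Onset caused by the initial conditions alone

In Theorem 1(iii) the agents receive a suitable history from outside. They can also produce one themselves. Let $\xi_a=0$. We say that *locking is spontaneous* if, for each zero-sum vector $\bar q$ with a unique largest component, there is $\omega>0$ such that all initial values with
$$\max_a|q_a(0)-Q\bar q|\le\omega Q\quad\text{for some }Q\ge1/\omega$$
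give tightly locked solutions. These initial values form a set with nonempty interior.

**Theorem 2.** *Let $0<\gamma,\epsilon<1$ and let $J$ be as in Sec. 2.1.*

*(i) Locking is spontaneous whenever*
$$\epsilon>\epsilon_1(\gamma):=\frac{3(2-2^\gamma)}{4-2^\gamma}.$$

*(ii) For every $\nu\in(0,1)$ there is $\gamma_0<1$ such that locking is spontaneous whenever $\gamma>\gamma_0$ and $(1+\nu)\epsilon_*(\gamma)\le\epsilon\le1-\nu$. In this range the resulting solutions are log-periodic, with the factor $\lambda$ of Theorem 1.*

The proof is in Appendix B. For every $\gamma\in(0,1)$ we have $\epsilon_1<1$ and
$$\epsilon_1\le3(1-\gamma)\ln2<\tfrac{\sqrt3\,\pi}2(1-\gamma)<\epsilon_c .$$
So for two or three equally coupled agents and every memory exponent, there is an interval of tie rewards on which spontaneous locking coexists with a linearly stable equilibrium. This includes $\gamma\le2/3$, where the equilibrium is stable for all $\epsilon<1$.

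The three thresholds compare as follows. The last column refers to the tie reward used in [4].

| Threshold | Behavior as $\gamma\to1$ | Equals $1/4$ at |
|---|---|---|
| $\epsilon_*$, log-periodic mode | $1.45\,(1-\gamma)$ | $\gamma\approx0.81$ |
| $\epsilon_1$, sufficient for spontaneous locking | $2.08\,(1-\gamma)$ | $\gamma\approx0.8625$ |
| $\epsilon_c$, instability of the equilibrium | $2.72\,(1-\gamma)$ | $\gamma\approx0.9087$ |

At the simulated point $\epsilon=0.25$, $\gamma=0.91$, numerical summation of (11) gives $\lambda\approx1.35$. The basins constructed here lie far from the equilibrium and may be narrow, so runs from random initial values need not meet them.

## 4 Conclusion

The altruistic mode has been shown to be subcritical, in the sense that it persists where the Nash equilibrium is linearly stable. Its two features have separate causes. Synchrony comes from the large weight of the most recent rewards, which suppresses small lags on any finite strongly connected network. Growth comes from the balance of all earlier epochs, and for log-periodic oscillations this balance is decided exactly by (1).

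Two questions remain open. We have not proved that initial values alone suffice all the way down to $\epsilon_*$ at a fixed $\gamma$. Nor have we excluded locked solutions below $\epsilon_*$ whose ratios $t_{n+1}/t_n$ fail to converge.

## Appendix A: Switching estimates

Constants in this appendix depend only on $M,\gamma,\epsilon,J$, unless stated otherwise.

#### Proof of Lemma 1

Write $\tau=\tau_n$ and $\sigma=\sigma_n$. Since $1\le\ln\tau\le\sigma\tau^\gamma$, small $\sigma$ forces $\tau$ to be large. By (7), $B_n(t)\ge R_n+t^\gamma-t_n^\gamma$. Admissibility lets us choose first $c<1/4$, and then $\sigma_*$ and $c_1>0$, so that $t_n^+\le(1-2c)\tau$ and
$$B_n\ge c_1\tau^\gamma\ \text{ for }t\ge t_n^+,\qquad B_n\ge9c^\gamma\tau^\gamma\ \text{ for }t\ge(1-c)\tau.\tag{16}$$
We decrease $\sigma_*$ further as needed.

*The switching time.* Let $\hat q_a$ be obtained from $q_a$ by replacing $r_a$ with $\rho e_n$ after $t_n^+$. By (3),
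$$|\hat q_a-\hat q|\le D+CE_n^\gamma\le C\sigma^\gamma\tau^\gamma\qquad(t\ge t_n^+).$$
For $t\ge(1-c)\tau$, all the reward errors lie at least $c\tau$ in the past. There we have the stronger bounds
$$|\hat q_a-\hat q|\le C\sigma\tau^\gamma,\qquad|\hat q_a'-\hat q'|\le C\sigma\tau^{\gamma-1}.\tag{17}$$

Put $\phi_a=g_n(\hat q_a)$. These bounds, (7) and $G_n(\tau)=0$ imply:

- $\phi_a<-\ln\tau$ on $[t_n^+,(1-c)\tau]$;
- $\phi_a'\ge c_2\tau^{\gamma-1}$ on $[(1-c)\tau,2\tau]$;
- $\phi_a(2\tau)>0$.

Define $t_{n+1}$ as the first time after $t_n^+$ at which $\max_a\phi_a=-\ln\tau$. By (17), $|G_n(t_{n+1})|\le C\sigma\tau^\gamma$, and (8) follows from (7). In particular $t_{n+1}^+<2\tau$.

*No premature switch.* Let $Y_a=g_n(q_a)$ and $X_a=g_{n-1}(q_a)$. Let $p_a^\pm$ be the probabilities of the actions $n\pm1$ for $t\ge t_n^+$, extended by zero to earlier times. Then $p_a^+\le e^{Y_a}$ and $p_a^-\le e^{-X_a}$. By (5),
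$$\begin{aligned}Y_a&=\phi_a+\sum_bJ_{ab}\,K*\big[2\epsilon p_b^+-(3-\epsilon)p_b^-\big],\\X_a&=g_{n-1}(\hat q_a)-\sum_bJ_{ab}\,K*\big[(3+\epsilon)p_b^++2\epsilon p_b^-\big].\end{aligned}\tag{18}$$

We claim that all agents have $X_a>\ln\tau$ on $[t_n^+,t_{n+1}^+]$ and $Y_a<1-\ln\tau$ on $[t_n^+,t_{n+1}]$. Both inequalities hold at $t_n^+$. Up to a first violation we have $p_b^-\le1/\tau$, and also $p_b^+\le e/\tau$ before $t_{n+1}$. These small probabilities contribute $O(\tau^{\gamma-1})$ to (18). Consequently $Y_a\le\frac12-\ln\tau$ up to $t_{n+1}$, while (16) gives
$$X_a\ge B_n-C\sigma^\gamma\tau^\gamma-1-4(t-t_{n+1})_+^\gamma\ge c_3\tau^\gamma>\ln\tau .$$
Here we used $t-t_{n+1}\le2c\tau$. So no violation occurs. This also proves the lower bound on $|q_a|$.

*The cascade.* On $[t_{n+1},t_{n+1}^+]$ we now have
$$Y_a\ge\phi_a-1+2\epsilon\sum_bJ_{ab}\,K*p_b^+,\qquad\phi_a\ge-C\sigma\tau^\gamma .$$
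Say that an agent has *switched by* time $t'$ if $Y_a\ge\ln\tau$ on $[t',t_{n+1}^+]$. On that interval $p_a^+\ge1-2/\tau\ge1/2$.

An agent with $\phi_a(t_{n+1})=-\ln\tau$ has switched by $t_{n+1}+C\tau^{1-\gamma}\ln\tau$, because $\phi_a'\ge c_2\tau^{\gamma-1}$. If agent $b$ has switched by $t'$ and $J_{ab}>0$, then
$$Y_a(t)\ge-C\sigma\tau^\gamma+\epsilon J_{ab}(t-t')^\gamma\qquad(t'\le t\le t_{n+1}^+).$$
So agent $a$ has switched by $t'+C\sigma^{1/\gamma}\tau$. By irreducibility, at most $N-1$ such steps reach every agent.

Thus $|P_a-w|\le C/\tau$ on $[t_n^+,t_{n+1}^+]$, outside an interval of length at most $C(\sigma^{1/\gamma}\tau+\tau^{1-\gamma}\ln\tau)$. This proves (9). $\square$

#### Proof of Lemma 2

Suppose that step $n$ has been made and that the new schedule is admissible. For small $\sigma_n$, (8) gives $\tau_{n+1}\ge\mu\tau_n$ with $\mu=1+1/(2M)$. The increment $E_{n+1}-E_n$ is at most a constant times the right side of (9). Therefore
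$$\sigma_{n+1}\le\mu^{-\gamma}\sigma_n+C\sigma_n^{1/\gamma}+C\tau_n^{-\gamma}\ln\tau_n .$$
For small $\sigma_n$ the first two terms total at most $\mu'\sigma_n$, with a fixed $\mu'<1$. The last terms decay geometrically and sum to at most $C\sigma_{n_0}$. By induction, $\sum\sigma_n\le C\sigma_{n_0}$ and $\sigma_n$ decays geometrically. Together with (8), this preserves both smallness hypotheses of Lemma 1 and gives the bound $\eta$.

If the construction continues forever, (9) also yields
$$E_{n+1}\le\big(1+C\sigma_n^{1/\gamma-1}\big)E_n+C(D+\ln\tau_n)^{1/\gamma}+C\tau_n^{1-\gamma}\ln\tau_n .$$
The product of the prefactors converges, and $\tau_n$ grows geometrically. Hence $E_n=O(\tau_n^{1-\gamma}\ln\tau_n)$ and $\sigma_n=O(\tau_n^{-\gamma}\ln\tau_n)$, with constants depending on the solution. Summing (9) gives the first part of (4). The second part follows from Lemma 1 and the boundedness of $r_a$. $\square$

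## Appendix B: Spontaneous locking

Take $q^0=Q\bar q$ and $t_0=0$, and label the preferred action 0. Then
$$G_0(t)=Qg_0(\bar q)+(1-\epsilon)t^\gamma,\qquad R_0=Qg_{-1}(\bar q)>0 .$$
Both $\tau_0^\gamma$ and $R_0$ are proportional to $Q$. So the initial schedule is admissible for large $M$ and small $\omega$, and $\sigma_0\to0$ as $\omega\to0$. Lemma 2 can thus be started with any prescribed $\eta$.

At later steps $t_n\ge\tau_0/2$, so $|G_n(t_n)|\le Ct_n^\gamma$ with $C$ independent of $Q$ and $n$. For regular schedules, (7) then gives $\tau_n\le Mt_n$ with a fixed $M$. It remains to prove regularity and a lower bound on $\tau_n/t_n$. In both parts below, $M$ is fixed after $\gamma,\epsilon,\bar q$, then $\eta$, and finally $\omega$.

#### Balance of two consecutive epochs

Let $\ell=\ell_{n-1}$ and $x_k=\ell_k/\ell_{k-1}$. From $g_n+g_{n-1}+g_{n-2}=0$ we get $G_n(t_n)=-R_n-B_{n-1}(t_n)$. Hence
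$$G_n(t_n+x\ell)=-R_n-R_{n-1}-\ell^\gamma\mathcal E(x),\qquad\ell^\gamma\mathcal E(x):=\int_{t_{n-1}}^{t_n}B_{n-1}'-\int_{t_n}^{t_n+x\ell}G_n'.\tag{19}$$

Put $U=t_{n-1}/\ell$. For $i=1,2,3$ and $0<u<U$, let $v_i(u)$ be the indicator of $w(t_{n-1}-u\ell)=e_{n-1-i}$. For $u\ge U$ set $v_i=1/3$, which accounts for the terms with $K(t)$ in (6). Integrating (6), we obtain
$$\begin{aligned}\mathcal E(x)={}&\int_0^\infty\Big\{\kappa_1\big[2\epsilon v_1+(3+\epsilon)v_2\big]+\kappa_2\big[2\epsilon v_1-(3-\epsilon)v_3\big]\Big\}\,du\\&-(3-\epsilon)\big[1+x^\gamma-(1+x)^\gamma\big],\end{aligned}\tag{20}$$
where
$$\kappa_1(u)=K(u)-K(u+1),\qquad\kappa_2(u)=K(u+1)-K(u+1+x).$$
Both kernels are positive, decreasing and convex in $u$. Their integrals are $1$ and $(1+x)^\gamma-1$.

#### Proof of Theorem 2(i)

The assumption says that $\beta:=2\epsilon-(3-\epsilon)(2-2^\gamma)>0$. Suppose inductively that $x_k\ge1+\beta/12$ for $1\le k<n$. The schedule is then regular, and $t_n\le(1+12/\beta)\ell$.

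The epochs shorten as $u$ increases. So $\int\kappa v_1\ge\int\kappa v_2\ge\int\kappa v_3$ for $\kappa=\kappa_1,\kappa_2$. At $x=1$ we also have $\kappa_2\le\kappa_1$. Using $v_1+v_2+v_3=1$, we get
$$\begin{aligned}\mathcal E(1)-\beta&=\int\kappa_1\big[(3-\epsilon)v_2-2\epsilon v_3\big]+\int\kappa_2\big[2\epsilon v_1-(3-\epsilon)v_3\big]\\&\ge3(1-\epsilon)\int(\kappa_1-\kappa_2)v_3\ge0 .\end{aligned}$$

For small $\eta$, (19) gives $G_n(t_n+\ell)\le-\beta\ell^\gamma/2$. This includes $n=1$, because $R_0>0$. Beyond $t_n+\ell$ we have $G_n'\le3\ell^{\gamma-1}$, so $\tau_n-t_n\ge(1+\beta/6)\ell$. The schedule is therefore admissible if $M\ge12/\beta$. For small $\eta$, Lemma 2 gives $x_n\ge1+\beta/12$. This closes the induction. $\square$

#### Proof of Theorem 2(ii)

Put $\delta=1-\gamma$. Constants, including those in $O(\cdot)$, now depend only on $\nu$, and $x$ ranges over $[1/2,3/\nu]$.

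*Influence of the history.* Assume that
$$\ell_0+\sum_{k=1}^{n-1}|\ell_k-\ell_{k-1}|\le2\ell_{n-1}.\tag{21}$$
Grouping the epochs in threes shows that the primitives $\int_0^u(v_i-\frac13)$ are bounded by an absolute constant. The same is true for geometric schedules.

Each of $\kappa_1$, $\kappa_2$ and $\partial_x\kappa_2$ decreases in $u$, has integral $O(\delta)$ over $(0,1)$, and is $O(\delta/u)$ for $u\ge1/2$. Integration by parts shows that replacing $v_i$ by $1/3$ beyond a point $u\ge1$ changes $\mathcal E$ by $O(\delta/u)$. Replacing them everywhere changes $\mathcal E$ and $\mathcal E'$ by $O(\delta)$, and turns (20) into $2(1+x)^\gamma-(3-\epsilon)x^\gamma-(1-\epsilon)$. Thus
$$\mathcal E(x)=1+\epsilon-(1-\epsilon)x+O(\delta),\qquad\mathcal E'(x)=-(1-\epsilon)+O(\delta).\tag{22}$$

For a geometric schedule with ratio $x>1$ and $q^0=0$, (19) gives
$$\mathcal E(x)=-F(1/x)\,\big(t_{n+1}^\gamma+t_n^\gamma+t_{n-1}^\gamma\big)/\ell^\gamma.\tag{23}$$
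Let $x\downarrow1$. By the tail bound just proved, the left side tends to the value $\mathcal E_{\rm per}$ of (20) at $x=1$ for an infinite history of unit epochs. By (14), the right side tends to $-3Z(-\gamma)$. Now use (15), $\zeta(-1)=-1/12$ and $\epsilon_*/\delta\to1.45\ldots$ For small $\delta$ they give
$$\mathcal E_{\rm per}=(2+O(\delta))(\epsilon-\epsilon_*)\ge2\nu\delta.\tag{24}$$

*Growth of the epochs.* We show by induction that, for suitable $C_0\ge1$ and $n_1$ depending only on $\nu$,
$$x_k\ge1-C_0\delta\ \ (k\ge1),\qquad\Big|x_k-\frac{1+\epsilon}{1-\epsilon}\Big|\le C_0\delta\ \ (k\ge2),\qquad x_k\ge1+\frac{\nu\delta}4\ \ (k>n_1).\tag{25}$$
Assume (25) for $k<n$. Only the first $n_1$ steps can shorten an epoch. So for small $\delta$, (21) holds, the schedule is regular, and $t_n/\ell=O(n_1+1/\delta)$. For small $\eta$ we have $|R_n+R_{n-1}|\le\delta^2\ell^\gamma$ if $n\ge2$, and $R_1+R_0\ge-\delta^2\ell^\gamma$ if $n=1$.

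By (19), (22) and the monotonicity of $G_n$,
$$\frac{\tau_n-t_n}\ell=\frac{1+\epsilon}{1-\epsilon}+O(\delta)$$
for $n\ge2$. The corresponding lower bound holds for $n=1$. The schedule is thus admissible, and for small $\eta$ the ratio $x_n$ differs from $(\tau_n-t_n)/\ell$ by at most $\delta^2$. This gives the first two parts of (25), with $C_0$ independent of $n_1$.

If $\epsilon\ge C_0\delta$, the third part follows from the second. Otherwise $x_k=1+O(\delta)$ for $2\le k<n$. For $n>n_1$, the history on $0<u<n_1-2$ then differs from that of unit epochs only on a subset of $\{u\ge1/2\}$ of measure $O(n_1^3\delta)$. Therefore
$$\mathcal E(1)=\mathcal E_{\rm per}+O\big(\delta/n_1+n_1^3\delta^2\big).$$
Choose $n_1$ large and then $\delta$ small. By (24), $\mathcal E(1)\ge\nu\delta$. As in part (i), we obtain $x_n\ge1+(\nu\delta-\delta^2)/3-\delta^2\ge1+\nu\delta/4$. This closes the induction and proves tight locking.

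*Convergence of the ratios.* By (19) and Lemma 2,
$$\mathcal E(x_n)=-(R_{n+1}+R_n+R_{n-1})/\ell^\gamma\to0 .$$
Regard $\mathcal E$ as a function of $x_n,x_{n-1},\dots$, for infinite sequences with values in $I=[1+\nu\delta/4,\,3/\nu]$. Remote epochs have geometrically small total length, so this function is continuous under coordinatewise convergence. It follows that every limit of shifts of $(x_k)$ is a two-sided sequence in $I$ satisfying $\mathcal E=0$ at every index. We show that such a sequence is constant.

Let $0=u_0<u_1<\cdots$ be the epoch boundaries in the variable $u$. Their limit is $U\le4/(\nu\delta)$. Changing $\ln x_{n-1-i}$ dilates the history beyond $u_i$ about that point. The corresponding derivative of (20) is a combination, with bounded coefficients, of the integrals
$$\int_{u_i}^\infty\psi\,(v_j-\tfrac13)\,du,\qquad\psi=\big((u-u_i)\kappa\big)',\quad\kappa\in\{\kappa_1,\kappa_2\}.$$

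For $i=0$ such an integral is at most $\int_0^U(\kappa+u|\kappa'|)\le2\int_0^U\kappa$ in modulus. For $i\ge1$, the epochs shorten, so the primitive of $v_j-\frac13$ from $u_i$ is bounded by $u_{i+1}-u_i\le u_i-u_{i-1}$. Convexity of $\kappa$ gives $\int_{u_i}^\infty|\psi'|\le3\kappa(u_i)$. The integral is therefore at most $3\int_{u_{i-1}}^{u_i}\kappa$ in modulus.

Summing over $i$, we see that $\mathcal E$ is Lipschitz in $(\ln x_{n-1},\ln x_{n-2},\dots)$ for the supremum norm, with constant
$$C\int_0^{4/(\nu\delta)}(\kappa_1+\kappa_2)\,du=O\big(\delta\ln(1/\delta)\big).$$
On the other hand, $\partial\mathcal E/\partial\ln x_n\le-\nu/2$ by (22), which holds for these histories as well. Compare the equations $\mathcal E=0$ at any two indices. For small $\delta$ we find that $\sup\ln x_k-\inf\ln x_k$ is at most half of itself. The sequence is thus constant, and by (23) its value is the unique $\lambda$ with $F(1/\lambda)=0$. Hence $x_n\to\lambda$, and so $t_{n+1}/t_n\to\lambda$. $\square$
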